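\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A Direct Proof of the Solvability Criterion for the Riccati Equations of Finite-Horizon Zero-Sum LQ Mean-Field Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a zero-sum linear quadratic mean-field stochastic game on a finite horizon, with continuous deterministic coefficients. Aberkane and Dragan showed that its two coupled Riccati equations have a global solution with leader-follower sign conditions if and only if, after suitable feedbacks, the cost is uniformly concave for one player and uniformly convex for the other. We give a short self-contained proof of this equivalence. One a priori estimate replaces the four auxiliary Riccati equations and the four comparison lemmas of the original proof, and no solvability theorem from optimal control is used.
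\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) of mean-field, or McKean--Vlasov, type describe a representative member of a large interacting population; see \cite{Carmona}. For linear dynamics and quadratic (LQ) costs, control and game problems for such equations lead to two coupled matrix Riccati equations, introduced by Yong \cite{Yong}. When the controls enter the diffusion, the matrices to be inverted in these equations depend on the unknown. A solution can therefore cease to exist either by becoming unbounded or by making one of these matrices singular.

For one player, uniform convexity of the cost excludes both events. This was proved by Sun, Li and Yong \cite{SLY} and extended to the mean-field case by Sun \cite{Sun17}. For zero-sum games, uniform convexity-concavity is sufficient, by Sun \cite{Sun21} and, with mean-field terms, by Sun, Wang and Wu \cite{SWW}. It is not necessary \cite[Example 4.5]{Sun21}. Aberkane and Dragan \cite[Theorem 3.15]{AD} obtained a necessary and sufficient condition by requiring convexity or concavity only after the opponent has been assigned a suitable feedback.

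Their proof is the only one known to us. It first invokes \cite[Theorems 4.2 and 4.4]{Sun17}, which rest on \cite{SLY}, to solve four auxiliary one-player Riccati equations. Four comparison lemmas then place the solutions of the game equations between the auxiliary solutions, and the two game equations are continued one after the other. We show that the auxiliary equations, and the theory needed to solve them, can be dispensed with. Under the assumptions of \cite{AD}, namely a finite horizon and continuous deterministic coefficients, the paper contributes the following.
\begin{itemize}
\item[i)] We prove the full criterion of \cite{AD} (\textbf{Theorem \ref{T.main}}) from It\^o's formula, the basic estimate for linear SDEs and local existence for ordinary differential equations. One inequality yields both a bound on the solution and a uniform margin in the sign conditions (\textbf{Lemma \ref{L.key}}), for both players and both equations at once.
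\item[ii)] The variant with saddle-point sign conditions is a special case (\textbf{Corollary \ref{C.saddle}}). The feedback representation of a Stackelberg equilibrium in \cite[Theorem 2.2]{AD}, which assumes such a global solution with the leader-follower signs and convexity for the follower, also receives a short proof (\textbf{Theorem \ref{T.game}}).
\end{itemize}

The ingredients have precedents. For one player, continuation based on a lower bound for the cost and on inputs of short duration appears in the stochastic bounded real lemma of Hinrichsen and Pritchard \cite{HP}. Such spike inputs are the classical route to the Legendre condition; see \cite{DWXZ} for a recent use. Extending controls by zero, and estimating a control by its deviation from a feedback, are devices used in \cite{SLY,Sun17}. Separating mean and fluctuation follows \cite{Yong}, and mean-field coefficients are treated as operators in \cite{WYY}. Finally, the comparison lemmas of \cite{AD} already answer the opponent's feedback by one built from the local Riccati solution. The point of the present proof is that such an answer, preceded by a spike, gives the sign margins for the indefinite equation directly.

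Section 2 describes the game, Section 3 proves the criterion, and Section 4 concludes.

\medskip
\noindent\textbf{Notations.} $\mathcal S_n$ is the space of symmetric $n\times n$ matrices. For random vectors we put $\ip{\xi}{\eta}=\E[\xi^\top\eta]$ and $|\xi|^2=\ip{\xi}{\xi}$, so that both symbols include the expectation. For a process on $[s,T]$ we put $\|u\|^2=\int_s^T|u(t)|^2dt$. A bold letter denotes a \emph{pair} $\bb Z=(Z,\hat Z)$ of deterministic matrices of equal size, acting on random vectors by
\[
\bb Z\xi=Z(\xi-\E\xi)+\hat Z\,\E\xi .
\]
Centered vectors are orthogonal to constant ones, so sums, products, transposes (adjoints), inverses and block partitions of pairs are computed componentwise. Inequalities between pairs are also componentwise. A single matrix $Z$ is identified with $(Z,Z)$.

\section{The game}

Let $w=(w_1,\dots,w_r)^\top$, $r\ge1$, be a standard Wiener process with natural filtration $\{\mathcal F_t\}$, and fix $T\in(0,\infty)$. Write $L^2_s$ for the square integrable $\mathcal F_s$-measurable random vectors, of the dimension required by the context. A \emph{control} on $[s,T]$ is a progressively measurable process $u$ with $\|u\|<\infty$. For a symmetric pair $\bb Z$ and any $s>0$,
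\begin{equation}\label{test}
\bb Z\ge0\quad\Longleftrightarrow\quad\ip{\bb Z\xi}{\xi}\ge0\ \text{ for all }\xi\in L^2_s .
\end{equation}
Indeed, for deterministic $z$, the choices $\xi=w_1(s)z$ and $\xi=z$ isolate $Z$ and $\hat Z$.

The state $x(t)\in\mathbb R^n$ and the cost of a control $u(t)\in\mathbb R^m$ are given by
\begin{gather}
dx=(\bb A_0x+\bb B_0u)\,dt+\sum_{j=1}^r(\bb A_jx+\bb B_ju)\,dw_j,\qquad x(s)=\xi\in L^2_s,\label{sys}\\
J(s,\xi;u)=\ip{\bb Gx(T)}{x(T)}+\int_s^T\big(\ip{\bb Mx}{x}+2\ip{\bb Lu}{x}+\ip{\bb Ru}{u}\big)\,dt .\label{cost}
\end{gather}
Throughout, $\bb A_j,\bb B_j,\bb M,\bb L,\bb R$ are continuous on $[0,T]$, and $\bb G,\bb M,\bb R$ are symmetric. No definiteness is assumed. This is the model of \cite{AD}, because $Z\xi+\bar Z\,\E\xi=\bb Z\xi$ for $\bb Z=(Z,Z+\bar Z)$. We have only dropped a factor $\frac12$ from the cost and allowed random initial states.

Equation \eqref{sys} has a unique continuous adapted solution, whose supremum over $[s,T]$ is square integrable (see \cite[Section 2]{Sun17}). The It\^o isometry and Gronwall's lemma give
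\begin{equation}\label{gron}
|x(t)|^2\le C\Big(|\xi|^2+\int_s^t|u(\theta)|^2d\theta\Big),\qquad s\le t\le T,
\end{equation}
with $C$ independent of $s,t,\xi,u$. A substitution $u=\bb Nx+\bb Pv$ with continuous pairs $\bb N,\bb P$ produces a system of the same form with input $v$. Hence it defines a control $u$, and \eqref{gron} holds with $v$ in place of $u$ and another constant.

Split $u=\binom{u_1}{u_2}$ with $u_k(t)\in\mathbb R^{m_k}$. Player 1, the leader, maximizes $J$, and Player 2, the follower, minimizes it.

\begin{definition}[\cite{AD}]
A control $\tilde u=\binom{\tilde u_1}{\tilde u_2}$ is an \emph{open-loop Stackelberg equilibrium} at $(s,\xi)\in[0,T)\times\mathbb R^n$ if
\[
\sup_{u_1}\inf_{u_2}J(s,\xi;u_1,u_2)=J(s,\xi;\tilde u)=\inf_{u_2}J(s,\xi;\tilde u_1,u_2).
\]
\end{definition}

For $t\in[0,T]$ and $\bb X=(X,\hat X)\in\mathcal S_n^2$ define the pairs
\begin{align*}
\cM(t,\bb X)&=\bb M+\bb A_0^\top\bb X+\bb X\bb A_0+\textstyle\sum_{j=1}^r\bb A_j^\top X\bb A_j,\\
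\cL(t,\bb X)&=\bb L+\bb X\bb B_0+\textstyle\sum_{j=1}^r\bb A_j^\top X\bb B_j,\\
\cR(t,\bb X)&=\bb R+\textstyle\sum_{j=1}^r\bb B_j^\top X\bb B_j .
\end{align*}
The sums contain only the first component $X$. The two Riccati equations of \cite{AD} are the two components of the terminal value problem (TVP)
\begin{equation}\label{ric}
\dot{\bb X}+\cM-\cL\cR^{-1}\cL^\top=0,\qquad\bb X(T)=\bb G,
\end{equation}
with $\cM,\cL,\cR$ evaluated at $(t,\bb X(t))$. Partition $\cR$ according to the players. The leader-follower sign conditions are
\begin{equation}\label{sign}
\cR_{22}>0,\qquad\cR^\sharp:=\cR_{11}-\cR_{12}\cR_{22}^{-1}\cR_{21}<0 .
\end{equation}
They make $\cR$ invertible. Along a solution on $[0,T]$ they are uniform in $t$ by continuity, as required in \cite{AD}. To a solution we attach the gain $\bb F=\binom{\bb F_1}{\bb F_2}=-\cR^{-1}\cL^\top$.

\begin{rem}
If $\cR_{22}>0$ and $\bb W_*=-\cR_{22}^{-1}\cR_{21}$, then expanding both sides shows that every pair $\bb W$ of size $m_2\times m_1$ satisfies
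\begin{equation}\label{schur}
\binom{I}{\bb W}^{\!\top}\cR\binom{I}{\bb W}=\cR^\sharp+(\bb W-\bb W_*)^\top\cR_{22}(\bb W-\bb W_*).
\end{equation}
\end{rem}

We need the usual completion of squares in a form that also covers functions $\bb X$ which do not solve \eqref{ric}.

\begin{lem}\label{L.ito}
Let $\bb X:[s,T]\to\mathcal S_n^2$ be continuous and piecewise $C^1$, with $\bb X(T)=\bb G$. For every $\xi\in L^2_s$ and every control $u$,
\begin{equation}\label{ito}
J(s,\xi;u)=\ip{\bb X(s)\xi}{\xi}+\int_s^Tq\,dt,\qquad q=\ip{(\dot{\bb X}+\cM)x}{x}+2\ip{\cL u}{x}+\ip{\cR u}{u}.
\end{equation}
At times when $\bb X$ satisfies the differential equation in \eqref{ric},
\begin{equation}\label{square}
q=\ip{\cR(u-\bb Fx)}{u-\bb Fx}.
\end{equation}
\end{lem}

\begin{proof}
Put $b_j=\bb A_jx+\bb B_ju$. The mean $\E x$ has derivative $\E b_0$, while $x-\E x$ has drift $b_0-\E b_0$ and diffusion coefficients $b_1,\dots,b_r$. It\^o's formula therefore gives, for almost every $t$,
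\[
\frac{d}{dt}\ip{\bb Xx}{x}=\ip{\dot{\bb X}x}{x}+2\ip{\bb Xx}{b_0}+\sum_{j=1}^r\ip{Xb_j}{b_j}.
\]
Integrating and inserting the result in \eqref{cost} gives \eqref{ito}. Substituting $\dot{\bb X}+\cM=\bb F^\top\cR\bb F$ and $\cL=-\bb F^\top\cR$ gives \eqref{square}.
\end{proof}

The next result is \cite[Theorem 2.2]{AD}. It explains the role of \eqref{ric}--\eqref{sign} and is not used in Section 3.

\begin{thm}\label{T.game}
Assume that $J(0,0;0,u_2)\ge0$ for all $u_2$, and that \eqref{ric} has a solution on $[0,T]$ satisfying \eqref{sign}. Fix $(s,\xi)\in[0,T)\times\mathbb R^n$. For a control $u_1$, let $\rho(u_1)$ be the control generated by the feedback $u_2=\bb F_2x+\bb W_*(u_1-\bb F_1x)$. Then the closed-loop control $\tilde u=\bb F\tilde x$ satisfies $\tilde u_2=\rho(\tilde u_1)$ and is an open-loop Stackelberg equilibrium at $(s,\xi)$.
\end{thm}

\begin{proof}
Uniqueness for the state equation gives $\tilde u_2=\rho(\tilde u_1)$. Put $V=\xi^\top\hat X(s)\xi$. By Lemma \ref{L.ito} and \eqref{schur}, every $u_1$ satisfies
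\[
J(s,\xi;u_1,\rho(u_1))=V+\int_s^T\ip{\cR^\sharp(u_1-\bb F_1x)}{u_1-\bb F_1x}\,dt\le V .
\]
Next let $u=\tilde u+\binom0v$. Its state is $x=\tilde x+y$, where $y$ is the response to $\binom0v$ with $y(s)=0$. Thus $u-\bb Fx=\binom0v-\bb Fy$, and Lemma \ref{L.ito}, applied to $x$ and to $y$, gives
\[
J(s,\xi;\tilde u_1,\tilde u_2+v)=V+J(s,0;0,v).
\]
The last term vanishes for $v=0$. It is nonnegative for all $v$, as one sees by extending $v$ by zero to $[0,T]$. Hence $\inf_{u_2}J(s,\xi;u_1,u_2)$ is at most $V$ for every $u_1$, and equals $V=J(s,\xi;\tilde u)$ for $u_1=\tilde u_1$.
\end{proof}

\section{The Riccati equations}

\subsection{Preliminary results}

Let $\bb K,\bb W,\bPhi$ be continuous pairs on $[0,T]$, of sizes $m_2\times n$, $m_2\times m_1$ and $m_1\times n$. Set
\[
\bb N_1=\binom{0}{\bb K},\quad\bb P_1=\binom{I}{\bb W},\qquad\bb N_2=\binom{\bPhi}{0},\quad\bb P_2=\binom{0}{I},
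\]
and let $J_k(s,\xi;v)$ be the cost \eqref{cost} of $u=\bb N_kx+\bb P_kv$. Thus Player $k$ uses $v$, against $u_2=\bb Kx+\bb Wu_1$ if $k=1$ and against $u_1=\bPhi x$ if $k=2$. The conditions of \cite{AD} are:
\begin{itemize}
\item[\textbf{C1)}] \emph{For some continuous $\bb K,\bb W$ and some $\delta>0$, $J_1(0,0;v)\le-\delta\|v\|^2$ for all controls $v$.}
\item[\textbf{C2)}] \emph{For some continuous $\bPhi$ and some $\delta>0$, $J_2(0,0;v)\ge\delta\|v\|^2$ for all controls $v$.}
\end{itemize}

\begin{rem}
The functionals are defined in \cite{AD} by the same substitutions. The expanded formulas printed there have $\hat G_T$ where substitution gives $\bar G_T$, and $L_2-\Phi^\top R_{12}$ where it gives $L_2+\Phi^\top R_{12}$ (likewise with hats). We follow the definition by substitution and need no expanded formulas.
\end{rem}

The two players can be treated alike if \eqref{sign} is replaced by
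\begin{equation}\label{signW}
(-1)^k\,\bb P_k^\top\cR\,\bb P_k>0,\qquad k=1,2 .
\end{equation}
For $k=2$ this says $\cR_{22}>0$. By \eqref{schur}, therefore, \eqref{signW} for any $\bb W$ implies \eqref{sign}, and \eqref{sign} implies \eqref{signW} for $\bb W=\bb W_*$.

The following a priori estimate is the main step.

\begin{lem}\label{L.key}
Let \textbf{C1)} and \textbf{C2)} hold with $\bb K,\bb W,\bPhi$ and a common $\delta$. There is a constant $c$ with the following property. Let $s\in(0,T]$ and let $\bb X:[s,T]\to\mathcal S_n^2$ satisfy $\bb X(T)=\bb G$. If $s<T$, assume that $\bb X$ satisfies \eqref{ric} and \eqref{signW} on $[s,T]$. Then, at the point $(s,\bb X(s))$,
\begin{equation}\label{apriori}
(-1)^k\,\bb X\ge-cI,\qquad(-1)^k\,\bb P_k^\top\cR\,\bb P_k\ge\delta I,\qquad k=1,2 .
\end{equation}
\end{lem}

\begin{proof}
Fix $k$, and put $\sigma=(-1)^k$ and $l=3-k$. Let $a\in[0,T]$. If a control $v$ on $[a,T]$ is extended by zero to $[0,T]$, the state started at $0$ stays at $0$ until time $a$, at no cost. Hence
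\begin{equation}\label{coer}
\sigma J_k(a,0;v)\ge\delta\|v\|^2 .
\end{equation}
By \eqref{gron}, $J_k(a,\xi;v)$ is a quadratic form in $(\xi,v)$, bounded uniformly in $a$. Expanding it, we obtain a constant $C_1$, independent of $a$ and $k$, such that
\begin{equation}\label{lower}
\sigma J_k(a,\xi;v)\ge\delta\|v\|^2-2C_1|\xi|\,\|v\|-C_1|\xi|^2\ge-c|\xi|^2,\qquad c=C_1+C_1^2/\delta .
\end{equation}

We now choose how Player $k$ acts after time $s$; if $s=T$ there is nothing to choose. Since $(\bb P_1\ \ \bb P_2)=\left(\begin{smallmatrix}I&0\\ \bb W&I\end{smallmatrix}\right)$ is invertible, we can write
\[
\bb F-\bb N_k=\bb P_1\bb H_1+\bb P_2\bb H_2
\]
with $\bb H_1,\bb H_2$ continuous on $[s,T]$. The feedback $v=\bb H_kx$ gives $u-\bb Fx=-\bb P_l\bb H_lx$. Then \eqref{square} and the opponent's inequality in \eqref{signW} show that $\sigma q\le0$ on $(s,T)$.

Extend $\bb X$ to $[0,s]$ by the constant value $\bb X(s)$. Let $a\le s$ and $\xi\in L^2_a$, and let $v$ be any control on $[a,s]$ followed by the above feedback on $(s,T]$. Lemma \ref{L.ito} on $[a,T]$ yields
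\begin{equation}\label{master}
\sigma J_k(a,\xi;v)\le\sigma\ip{\bb X(s)\xi}{\xi}+\sigma\int_a^sq\,dt .
\end{equation}
Both parts of \eqref{apriori} follow from this inequality.

\emph{Take $a=s$.} By \eqref{lower} and \eqref{master}, $\sigma\ip{\bb X(s)\xi}{\xi}\ge-c|\xi|^2$ for all $\xi\in L^2_s$. In view of \eqref{test}, this is the first part.

\emph{Take $\xi=0$.} Fix $\eta\in L^2_{s/2}$, let $s/2\le a<s$, and put $v=\eta$ on $[a,s]$. By \eqref{coer} and \eqref{master},
\[
\delta|\eta|^2\le\frac{\sigma}{s-a}\int_a^s\big(\ip{\cM x}{x}+2\ip{\cL u}{x}+\ip{\cR u}{u}\big)\,dt .
\]
Here the coefficients are evaluated at $(t,\bb X(s))$ and are continuous in $t$. Moreover $u=\bb N_kx+\bb P_k\eta$, and $|x(t)|^2\le C(s-a)|\eta|^2$ on $[a,s]$ by \eqref{gron}. Letting $a\uparrow s$, we get
\[
\delta|\eta|^2\le\sigma\ip{\cR(s,\bb X(s))\bb P_k(s)\eta}{\bb P_k(s)\eta}.
\]
In view of \eqref{test}, this is the second part.
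\end{proof}

\subsection{Necessary and sufficient conditions for global existence}

We can now prove \cite[Theorem 3.15]{AD}.

\begin{thm}\label{T.main}
For the system \eqref{sys} and the cost \eqref{cost}, with continuous deterministic coefficients on $[0,T]$, these assertions are equivalent:
\begin{itemize}
\item[i)] the TVP \eqref{ric} has a solution $\bb X=(X,\hat X)$ on all of $[0,T]$ satisfying \eqref{sign};
\item[ii)] \textbf{C1)} and \textbf{C2)} hold.
\end{itemize}
More precisely, for each continuous $\bb W$, a solution on $[0,T]$ satisfying \eqref{signW} exists if and only if \textbf{C2)} holds and \textbf{C1)} holds with this $\bb W$.
\end{thm}

\begin{proof}
By the observation following \eqref{signW}, and because $\bb W_*$ is continuous along a solution, it suffices to prove the last assertion. Fix $\bb W$.

\emph{Necessity.} Let $\bb X$ satisfy \eqref{ric} and \eqref{signW} on $[0,T]$. By compactness, the left-hand sides of \eqref{signW} are at least $\nu I$ for some $\nu>0$. Choose $\bPhi=\bb F_1$ and $\bb K=\bb F_2-\bb W\bb F_1$, so that $\bb F=\bb N_k+\bb P_k\bb F_k$ for $k=1,2$. The control $u=\bb N_kx+\bb P_kv$ then equals $\bb Fx+\bb P_kz$ with $z=v-\bb F_kx$, and Lemma \ref{L.ito} gives
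\[
(-1)^kJ_k(0,0;v)=(-1)^k\int_0^T\ip{\cR\bb P_kz}{\bb P_kz}\,dt\ge\nu\|z\|^2 .
\]
Estimate \eqref{gron} for the substitution $u=\bb Fx+\bb P_kz$ bounds $\|x\|$ by a constant times $\|z\|$. Hence $\|v\|=\|z+\bb F_kx\|\le C_2\|z\|$ with $C_2$ independent of $v$. This proves \textbf{C1)} and \textbf{C2)} with $\delta=\nu/C_2^2$.

\emph{Sufficiency.} Let $\mathcal D$ be the set of points $(t,\bb X)\in[0,T]\times\mathcal S_n^2$ at which \eqref{signW} holds, and $\mathcal C$ the set of those at which \eqref{apriori} holds. Then $\mathcal D$ is relatively open and $\mathcal C$ is a compact subset of $\mathcal D$. On $\mathcal D$ the pair $\cR$ is invertible, so the vector field of \eqref{ric} is continuous and locally Lipschitz in $\bb X$.

Lemma \ref{L.key} with $s=T$ gives $(T,\bb G)\in\mathcal C$. Hence \eqref{ric} has a maximal solution with graph in $\mathcal D$, defined either on $[0,T]$ or on $(\tau,T]$ for some $\tau\in[0,T)$. In the second case Lemma \ref{L.key} keeps the graph in $\mathcal C$. Then $\dot{\bb X}$ is bounded, so $(t,\bb X(t))$ converges to a point of $\mathcal C\subset\mathcal D$ as $t\downarrow\tau$. The solution thus extends to $\tau$, contrary to maximality. It is therefore defined on $[0,T]$.
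\end{proof}

Following \cite{AD}, let \textbf{C3)} denote \textbf{C1)} with $\bb W=0$. Taking $\bb W=0$ in Theorem \ref{T.main} gives the saddle-point version.

\begin{cor}\label{C.saddle}
In the setting of Theorem \ref{T.main}, the TVP \eqref{ric} has a solution on $[0,T]$ with $\cR_{11}<0$ and $\cR_{22}>0$ if and only if \textbf{C2)} and \textbf{C3)} hold.
\end{cor}

\begin{rem}
This is \cite[Theorem 3.17]{AD} with the signs oriented so that Player 1 maximizes. The statement printed there refers to the opposite signs, those of \cite{SWW}, where Player 1 minimizes. The orientation above is the one that matches \textbf{C2)} and \textbf{C3)}, as is seen by taking $\bb R=\operatorname{diag}(-1,1)$ and all other data zero.
\end{rem}

\subsection{Numerical example}

Let $n=m_1=m_2=r=1$ and
\[
dx=\E[u_2]\,dt+(u_1+u_2)\,dw,\qquad J=\E\Big[x(T)^2+\int_0^T\big(3(u_1+u_2)^2-2u_1^2\big)\,dt\Big].
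\]
With $\bPhi=\bb K=0$ and $\bb W=-1$ we have $J_2(0,0;v)\ge3\|v\|^2$ and
\[
J_1(0,0;v)=\Big(\int_0^T\E v\,dt\Big)^2-2\|v\|^2\le(T-2)\|v\|^2 .
\]
Theorem \ref{T.main} thus gives global solvability for $T<2$ without solving any equation.

In this example \eqref{ric} can also be solved explicitly. One finds $X\equiv1$, $\cR=\left(\begin{smallmatrix}2&4\\4&4\end{smallmatrix}\right)$ and $d\hat X/dt=-\hat X^2/4$, so $\hat X(t)=4/(4-T+t)$. Since $\cR_{22}=4$ and $\cR^\sharp=-2$, conditions \textbf{C1)} and \textbf{C2)} hold together exactly when $T<4$. On that range the necessity proof supplies $\bPhi=(0,-\hat X/2)$, $\bb K=(0,-\hat X/4)$ and $\bb W=-1$. Since $\cR_{11}=2>0$, Corollary \ref{C.saddle} shows that \textbf{C3)} fails for every $T$.

\section{Conclusion}

For continuous deterministic coefficients on a finite horizon, the sufficiency of the Aberkane--Dragan conditions comes down to inequality \eqref{master}. With no initial interval it bounds the Riccati solution, and with zero initial state and a short initial interval it keeps $\cR$ away from singularity. The solution then stays in a compact set on which the equation is regular, and so it is global. Necessity is a completion of squares. Neither direction requires solving a one-player problem.

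\end{document}
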